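\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Second-Order Guarantees under Byzantine Attack with Logarithmic Communication:
A Sharp Threshold in the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the absence of attacks, a federated server can escape a saddle-point with a number of gradient queries that is logarithmic in the dimension $M$. Byzantine agents can conceal the direction of escape. Known defenses guarantee curvature only up to an error that grows polynomially with $M$, while the known floor is $\sqrt{\rho\Delta}$, where $\Delta$ is the accuracy of robust aggregation and $\rho$ is the Lipschitz constant of the Hessian. We show that at logarithmic cost the answer is governed by the number of agents $K$. By matching the attacker's bias with noise shaped like the disagreement among the agents, we reach curvature error $O(K^{1/4}\sqrt{\rho\Delta})$ in every dimension. We then prove that the exponent $1/4$ is sharp when a constant fraction of the agents is Byzantine and $K$ is at most a small power of $M$: any smaller exponent requires polynomially many queries in $K$.
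\end{abstract}

\section{Introduction}
A federated server cannot inspect the data behind the messages it receives, and some of those messages may be forged. Robust aggregation keeps the resulting gradient error small, which is enough for first-order stationarity. Near a saddle-point it is not enough. The escape direction initially contributes very little to the gradient, so a small error with the right orientation can hide it. Yin, Chen, Ramchandran and Bartlett~\cite{Yin19} called this the \emph{saddle-point attack}. Here we ask how much curvature such an attack can hide from a server that communicates about as little as it would without attackers.

Consider $K$ agents, of which at most $f$ are Byzantine, with $0<\alpha\triangleq f/K\le 1/3$. The others form an unknown but fixed set $\mathcal H$ of size $h$. Agent $k\in\mathcal H$ holds a differentiable cost $J_k:\mathbb R^M\to\mathbb R$, and the objective is:
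\begin{equation}
J(w)\triangleq\frac1h\sum_{k\in\mathcal H}J_k(w)
\end{equation}
We use the protocol of~\cite{Yin19}. In one \emph{query} the server broadcasts a point $w$, each $k\in\mathcal H$ replies with $\nabla J_k(w)$, and the remaining agents reply with arbitrary vectors. The server knows who sent each reply. The attackers collude, and know the costs, the algorithm, and all random numbers drawn so far. The goal is an $(\epsilon,\tau)$-stationary point:
\begin{equation}
\|\nabla J(w)\|\le\epsilon,\qquad \lambda_{\min}\big(\nabla^2J(w)\big)\ge-\tau
\end{equation}
If the honest gradients disagree by $G$ in mean square, the best attainable $\epsilon$ is of the order of~\cite{Karimireddy22,Allouah23}:
\begin{equation}
\Delta\triangleq\sqrt{\alpha}\,G
\end{equation}
From gradients of this accuracy, the ByzantinePGD algorithm of~\cite{Yin19} attains $\tau=\widetilde O(\Delta^{2/5}M^{1/5})$. Its authors show that such gradients do not permit $\tau$ below the order of $\Delta^{1/2}$, and leave open whether their guarantee is optimal. We show that, for communication-efficient methods, neither expression is the right one. In high dimension and with a constant fraction of attackers, the threshold is $K^{1/4}\sqrt{\rho\Delta}$. Above it, $O(\log M)$ queries suffice (Theorem~\ref{th:upper}). Polynomially below it, polynomially many are needed (Theorem~\ref{th:lower}).

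\subsection{Related Works}
Our starting point is the analysis of federated averaging by Vlaski, Rizk and Sayed~\cite{Vlaski20}, which involves no attackers. They write the algorithm as a centralized recursion with a zero-mean perturbation and a biased one, and obtain escape from saddle-points because the first dominates the second. Their Lemma~1 also shows that sampling the agents contributes a noise covariance proportional to $\sum_kt_kt_k^{\T}$, where $t_k$ is the deviation of agent $k$ from the average. We put these two observations together. The bias caused by an attack is a combination of such deviations with small coefficients. Noise with this covariance therefore dominates the bias in every direction, including the unknown direction of escape, and its total power does not grow with $M$.

The closest work is~\cite{Yin19}, which treats the aggregator as a black box. Black-box gradient errors are also studied in~\cite{Jin18,Gong22}. These works place the tolerable error at about $\tau^2/(\rho\sqrt M)$, which corresponds to $\tau\approx M^{1/4}\sqrt{\rho\Delta}$. Second-order guarantees for Byzantine agents with identically distributed data appear in~\cite{AllenZhu21}. The Newton method of~\cite{Ghosh21} allows heterogeneous data, but uses local Hessians and assumes that they are close to each other. We are not aware of an earlier lower bound in which Byzantine agents force polynomially many queries on a server that sees all individual replies.

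Several tools are borrowed. The aggregator is centered clipping~\cite{Karimireddy21}, and bounding the error of a mean through the empirical covariance is a basic principle of robust estimation~\cite{Diakonikolas16}. Searching for negative curvature with gradient differences, followed by a step of random sign, is from~\cite{Xu18,AllenZhu18}. The sensitivity of the power method to errors along the leading eigenvector is quantified in~\cite{Hardt14}. That random gains limit what a controller, here the attacker, can stabilize is the theme of~\cite{Ranade19}. The lower bound hides a fixed cost behind a random rotation as in~\cite{Carmon20}, and tracks the overlap with a planted direction as in~\cite{Simchowitz18}.

\section{Algorithm Formulation}
\begin{assumption}[Smoothness and Heterogeneity]\label{as:main}
For all $x,y\in\mathbb R^M$:
\begin{equation}
\|\nabla^2J(x)\|\le\delta,\qquad
\|\nabla^2J(x)-\nabla^2J(y)\|\le\rho\|x-y\|,\qquad
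\frac1h\sum_{k\in\mathcal H}\|\nabla J_k(x)-\nabla J(x)\|^2\le G^2
\end{equation}
The initial point $w_0=0$ satisfies $J(w_0)-\inf J\le D$. The server knows $f$ and the positive constants $\delta,\rho,G,D$.
\end{assumption}
\noindent As in the optimization analysis of~\cite{Yin19}, smoothness is required of the aggregate cost only.

\begin{example}[\textbf{Hiding a Direction}]
Let $\nabla^2J(w)$ have eigenvalue $-\tau$ along $v$. The quadratic model is reliable up to distance $\tau/\rho$, and a random displacement of that length changes the gradient along $v$ by about $\tau^2/(\rho\sqrt M)$. An error of this size erases the change. This is the source of the factor $M^{1/4}$ for black-box methods.
\end{example}

\subsection{The Aggregation Scheme}
Given vectors $y_1,\ldots,y_K$ and a scale $\sigma>0$, let $c$ be their coordinate-wise median. We form clipped deviations, an estimate, and a disagreement matrix:
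\begin{equation}\label{eq:agg}
t_k\triangleq(y_k-c)\min\Big\{1,\frac{3\sigma}{\sqrt\alpha\,\|y_k-c\|}\Big\},\qquad
\widehat y\triangleq c+\frac1K\sum_{k=1}^Kt_k,\qquad
\Sigma\triangleq\frac{6\alpha}{K}\sum_{k=1}^Kt_kt_k^{\T}
\end{equation}

We use~\eqref{eq:agg} to multiply by $H\triangleq\nabla^2J(w)$. Set:
\begin{equation}
K'\triangleq\min\{K,M\},\qquad\gamma\triangleq\frac\tau8,\qquad
r\triangleq\frac{\gamma}{4\rho\sqrt{K'}},\qquad r'\triangleq\frac{\gamma}{4\rho\sqrt M}
\end{equation}
For a unit vector $u$, query $w$, $w+ru$ and $w+r'u$, and denote the replies of agent $k$ by $g_k$, $g_k^+$ and $g_k'$. Apply~\eqref{eq:agg} to $y_k=(g_k^+-g_k)/r$ with $\sigma=2G/r$. Let $P$ be the orthogonal projection onto the span of the $K$ vectors $g_k'-g_k$, and return:
\begin{equation}\label{eq:hvp}
\widehat y(u)\triangleq P\widehat y,\qquad
\Sigma(u)\triangleq3\Big(P\Sigma P+\frac{\rho^2r^2}{4}P+\frac{\rho^2r'^2}{4}I\Big)
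\end{equation}
The short probe locates a subspace that nearly contains $Hu$, and the long probe estimates the position within it. For a general $u\neq0$ we apply this to $u/\|u\|$ and multiply the outputs by $\|u\|$ and $\|u\|^2$.

\subsection{A Search Driven by Disagreement Noise}\label{sec:search}
Let $\mu\triangleq1/\delta$, and let $U_0,Z_1,Z_2,\ldots$ be independent $M\times5$ matrices with standard Gaussian entries. At iteration $i$, apply~\eqref{eq:hvp} to the five columns of $U_{i-1}$. Collect the estimates in $\widehat Y_i$, and let $\Sigma_i$ be the sum of the five matrices $\Sigma(u)$. Then:
\begin{equation}\label{eq:search}
V_i=U_{i-1}-\mu\widehat Y_i,\qquad U_i=V_i+\sqrt{\mu/\gamma}\;\Sigma_i^{1/2}Z_i
\end{equation}
where $Z_i$ is drawn after the replies have arrived. If a column $u$ of $U_{i-1}$ and the matching column $u^+$ of $V_i$ satisfy $\|u^+\|>(1+2\mu\gamma)\|u\|$, the search returns the unit vector $p$ along $u/\|u\|+u^+/\|u^+\|$. Given a failure probability $\pi'$, it gives up after
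\begin{equation}
i^s\triangleq\big\lceil(\delta/\gamma)\ln(\sqrt{5M}/\pi')\big\rceil
\end{equation}
iterations.

The outer recursion starts at $w_0$. At the current point $w$, it aggregates the gradients by~\eqref{eq:agg} with $\sigma=G$.
\begin{itemize}
\item If $\|\widehat y\|>3\epsilon/4$, it moves to $w-\mu\widehat y$ and records a credit of $\epsilon^2/(16\delta)$.
\item Otherwise it runs the search. If a direction $p$ is returned, it moves to $w\pm(\gamma/\rho)p$ with a fresh uniform sign and records a credit of $\gamma^3/(3\rho^2)$. If the search gives up, it outputs $w$.
\end{itemize}
When the total credit exceeds $2D$, the attempt is abandoned and a new one begins at $w_0$.

\section{Performance Analysis}
\subsection{A Perturbed Centralized Power Recursion}
We can rewrite~\eqref{eq:search} in the form used in~\cite{Vlaski20}:
\begin{equation}\label{eq:perturbed}
U_i=(I-\mu H)U_{i-1}-\mu\boldsymbol s_i-\mu\boldsymbol d_i,\qquad
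\boldsymbol s_i\triangleq-\frac{\Sigma_i^{1/2}Z_i}{\sqrt{\mu\gamma}},\qquad
\boldsymbol d_i\triangleq\widehat Y_i-HU_{i-1}
\end{equation}
The term $\boldsymbol s_i$ has zero conditional mean. The bias $\boldsymbol d_i$ is steered by the attackers and, unlike the bias from local updates, does not shrink with the step-size. It is instead controlled by the covariance of $\boldsymbol s_i$.

\subsection{Perturbation Bounds}
\begin{lemma}[Perturbation Bounds]\label{lem:pert}
(a) Suppose the vectors $\{y_k\}_{k\in\mathcal H}$ have mean $\bar y$ and $\frac1h\sum_{k\in\mathcal H}\|y_k-\bar y\|^2\le\sigma^2$. Then, for any values of the other vectors:
\begin{equation}
(\widehat y-\bar y)(\widehat y-\bar y)^{\T}\preceq\Sigma,\qquad\tr\Sigma\le100\alpha\sigma^2
\end{equation}
(b) Suppose Assumption~\ref{as:main} holds and:
\begin{equation}\label{eq:tau}
100\min\{K,M\}^{1/4}\sqrt{\rho\Delta}\le\tau\le\delta
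\end{equation}
Then $(\widehat y(u)-Hu)(\widehat y(u)-Hu)^{\T}\preceq\Sigma(u)$ and $\tr\Sigma(u)\le\gamma^2\|u\|^2$. Consequently:
\begin{equation}\label{eq:dominate}
\boldsymbol d_i\boldsymbol d_i^{\T}\preceq\Sigma_i,\qquad\tr\Sigma_i\le\gamma^2\|U_{i-1}\|_F^2
\end{equation}
\end{lemma}
\begin{proof}
Appendix~\ref{ap:pert}.
\end{proof}
\noindent By~\eqref{eq:dominate}, an attack that pushes one column along the escape direction creates noise along that direction in all five. The five overlaps with the escape direction then perform a random motion in $\mathbb R^5$, which the attackers cannot hold near the origin.

\begin{lemma}[Escape]\label{lem:escape}
Under Assumption~\ref{as:main} and~\eqref{eq:tau}, every direction returned by the search satisfies $p^{\T}Hp\le-\gamma$. If $\lambda_{\min}(H)<-\tau$, the search gives up with probability at most $\pi'$.
\end{lemma}
\begin{proof}
Appendix~\ref{ap:upper}.
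\end{proof}

\subsection{Second-Order Guarantees}
\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{as:main} and~\eqref{eq:tau} hold. Let $\epsilon\ge40\Delta$, $0<\pi\le1/2$ and $n\triangleq1+\rho^2D/\tau^3$. For a suitable $\pi'$ and against every attack, the algorithm outputs an $(\epsilon,\tau)$-stationary point with probability at least $1-\pi$ within
\begin{equation}
O\Big(\Big(\frac{\delta D}{\epsilon^2}+\frac{\delta n}{\tau}\log\frac{Mn}{\pi}\Big)\log\frac1\pi\Big)
\end{equation}
queries.
\end{theorem}
\begin{proof}
Appendix~\ref{ap:upper}.
\end{proof}
\noindent For $\epsilon=\tau^2/\rho$ the leading term is $\widetilde O(\delta D/\epsilon^2)$, as for perturbed gradient descent without attackers~\cite{Jin17}. The curvature error has the exponent $1/2$ in $\Delta$ and stays bounded as $M\to\infty$. Our main result is that the remaining factor cannot be removed.

\begin{theorem}\label{th:lower}
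There are absolute constants $c,C>0$ with the following property. Let $T\ge1$ and $N\triangleq\min\{f,\lfloor M^c\rfloor\}\ge CT^6$, and let:
\begin{equation}\label{eq:lower}
0<\tau\le\frac1C\min\Big\{\frac{N^{1/4}\sqrt{\rho\Delta}}{T^3},\ \delta,\ (\rho^2D)^{1/3}\Big\}
\end{equation}
For every randomized server that makes $T$ queries, there are infinitely differentiable costs satisfying Assumption~\ref{as:main}, and an attack, such that the output is $(\tau^2/\rho,\tau)$-stationary with probability at most $1/4$.
\end{theorem}
\begin{proof}
Appendix~\ref{ap:lower}.
\end{proof}
\noindent The server in Theorem~\ref{th:lower} has unlimited computation and may keep the full history of every agent. To compare the two theorems, fix $\alpha$, take $\epsilon=\tau^2/\rho$, let $\delta/\tau$ and $\rho^2D/\tau^3$ be large constants, and suppose $K\le M^c$. For any $0<\eta\le1/4$, the number of queries needed is:
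\begin{equation}
O(\log M)\ \text{ if }\ \tau\ge100K^{1/4}\sqrt{\rho\Delta},\qquad\quad
\Omega(K^{\eta/3})\ \text{ if }\ \tau\le K^{1/4-\eta}\sqrt{\rho\Delta}
\end{equation}
When $K$ is a power of $M$, the cost passes from logarithmic to polynomial at the exponent $1/4$. Thus, at a fixed fraction of attackers and a fixed level of heterogeneity, a larger federation is harder to defend, although its first-order limit $\Delta$ is the same.

Theorem~\ref{th:lower} also shows that the floor $\Delta^{1/2}$ is out of reach at the budget of ByzantinePGD. Fix $\delta,\rho,D$ and allow $T=\widetilde O(\Delta^{-2})$ queries. Once $f$ and $M$ equal sufficiently large fixed powers of $1/\Delta$, the right side of~\eqref{eq:lower} is a constant. No guarantee $\tau=\widetilde O(\Delta^a)$ with $a>0$ can therefore hold at this budget uniformly in $K$ and $M$.

\section{Conclusion}
We determined, up to logarithmic factors, the curvature that Byzantine agents can hide from a server limited to polylogarithmically many gradient queries. The algorithm dominates the attacker's bias with noise drawn from the disagreement among the replies, and the lower bound shows that its factor $K^{1/4}$ is necessary. The two bounds match when $f$ is proportional to $K$ and $K$ lies between a power of $\log M$ and $M^c$. We have not optimized $c$, and a gap remains for larger $K$ and for $f\ll K$. The lower bound concerns broadcast gradient queries, and does not cover local updates or different query points for different agents.

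\appendix
\section{Proof of Lemma~\ref{lem:pert}}\label{ap:pert}
(a) In each coordinate, at least $K/2-f\ge K/6$ honest entries are at least as far from the honest mean as the median is. Summing over coordinates gives $\|c-\bar y\|^2\le6\sigma^2$, and hence:
\begin{equation}\label{eq:center}
\frac1h\sum_{k\in\mathcal H}\|y_k-c\|^2\le7\sigma^2
\end{equation}
Write $y_k-c=(1+m_k)t_k$, where $0\le m_k\le\sqrt\alpha\|y_k-c\|/(3\sigma)$. Then:
\begin{equation}
\widehat y-\bar y=\sum_{k=1}^K(b_k-b_k')t_k,\qquad
b_k\triangleq\frac1K-\frac{\mathbf 1_{k\in\mathcal H}}{h},\qquad
b_k'\triangleq\frac{m_k\mathbf 1_{k\in\mathcal H}}{h}
\end{equation}
We have $\|b\|^2=1/h-1/K\le\alpha/h$, and $\|b'\|^2\le\alpha/h$ by~\eqref{eq:center}. Thus $\|b-b'\|^2\le4\alpha/h\le6\alpha/K$, and the matrix inequality follows from Cauchy--Schwarz. Using~\eqref{eq:center} for the honest agents and the clipping radius for the others, $\tr\Sigma\le6\alpha(7\sigma^2+9\sigma^2)$.

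(b) It suffices to take $\|u\|=1$. The honest vectors $(g_k^+-g_k)/r$ have mean-square deviation at most $(2G/r)^2$. Their mean is $Hu+e$ with $\|e\|\le\rho r/2$. By (a), $\widehat y=Hu+e+d$ with $dd^{\T}\preceq\Sigma$ and $\tr\Sigma\le400\Delta^2/r^2$. The honest mean of $(g_k'-g_k)/r'$ lies in the range of $P$, so $\|(I-P)Hu\|\le\rho r'/2$. Now:
\begin{equation}
\widehat y(u)-Hu=Pd+Pe-(I-P)Hu
\end{equation}
The outer products of these three vectors are bounded by the three terms in~\eqref{eq:hvp}, and Cauchy--Schwarz accounts for the factor $3$. Since $P$ has rank at most $K'$:
\begin{equation}
\tr\Sigma(u)\le\frac{19200K'\rho^2\Delta^2}{\gamma^2}+\frac{3\gamma^2}{32}\le\gamma^2
\end{equation}
where the last step uses $\gamma^2\ge156\sqrt{K'}\rho\Delta$ from~\eqref{eq:tau}. Summing over the columns gives~\eqref{eq:dominate}.

\section{Proof of Lemma~\ref{lem:escape} and Theorem~\ref{th:upper}}\label{ap:upper}
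\paragraph{Returned directions.} Let $\kappa\triangleq\mu\gamma\le1/8$ and $B\triangleq I-\mu H\succeq0$. Suppose the search returns, and put $a=u/\|u\|$ and $b=u^+/\|u^+\|$. Lemma~\ref{lem:pert} gives $\|u^+-Bu\|\le\kappa\|u\|$, so $b^{\T}Ba>1+\kappa$. Since $(a-b)^{\T}B(a-b)\ge0$:
\begin{equation}
(a+b)^{\T}B(a+b)\ge4b^{\T}Ba>4(1+\kappa)\ge(1+\kappa)\|a+b\|^2
\end{equation}
Hence $a+b\ne0$ and $p^{\T}Hp\le-\gamma$.

\paragraph{Probability of giving up.} We need an inequality familiar from the risk of the James--Stein estimator. For $Y\sim\mathcal N(m,s^2I_5)$ with $s>0$:
\begin{equation}\label{eq:inverse}
\E\|Y\|^{-2}\stackrel{(a)}{=}\int_0^\infty\frac{e^{-t\|m\|^2/(1+2ts^2)}}{(1+2ts^2)^{5/2}}\,dt
\stackrel{(b)}{=}\int_0^{1/(2s^2)}\sqrt{1-2ys^2}\,e^{-y\|m\|^2}dy
\stackrel{(c)}{\le}\frac1{\|m\|^2+s^2}
\end{equation}
where $(a)$ integrates $\E e^{-t\|Y\|^2}$, $(b)$ substitutes $y=t/(1+2ts^2)$, and $(c)$ uses $\sqrt{1-2ys^2}\le e^{-ys^2}$.

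Let $Hv=-\lambda v$ with $\|v\|=1$ and $\lambda>8\gamma$, and let $X_i\triangleq U_i^{\T}v$. Condition on everything before $Z_i$ is drawn. By~\eqref{eq:perturbed}, $X_i\sim\mathcal N(m,s^2I_5)$ with:
\begin{equation}
m=(1+\mu\lambda)X_{i-1}-\mu\boldsymbol d_i^{\T}v,\qquad s^2=(\mu/\gamma)\,v^{\T}\Sigma_iv
\end{equation}
Almost surely $\Sigma_i\succ0$ and all columns are nonzero. By~\eqref{eq:dominate}, $\mu\|\boldsymbol d_i^{\T}v\|\le\sqrt\kappa\,s$, and therefore:
\begin{equation}\label{eq:cs}
(1+8\kappa)^2\|X_{i-1}\|^2\le(\|m\|+\sqrt\kappa\,s)^2\le(1+\kappa)(\|m\|^2+s^2)
\end{equation}
Let $\mathbf 1_i$ indicate that no direction is returned in iterations $1,\ldots,i$. Iterating~\eqref{eq:inverse} and~\eqref{eq:cs} from $\E\|X_0\|^{-2}\le1$ gives the first bound below. For the second, the stopping rule and~\eqref{eq:dominate} limit the growth per iteration to $(1+2\kappa)^2+5\kappa\le(1+5\kappa)^2$:
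\begin{equation}
\E\,\mathbf 1_i\|X_i\|^{-2}\le\Big(\frac{1+\kappa}{(1+8\kappa)^2}\Big)^i,\qquad
\E\,\mathbf 1_i\|U_i\|_F^2\le5M(1+5\kappa)^{2i}
\end{equation}
Since $\|X_i\|\le\|U_i\|_F$ and $(1+5\kappa)\sqrt{1+\kappa}\le1+6\kappa$, Cauchy--Schwarz yields:
\begin{equation}
\E\,\mathbf 1_i\le\E\,\mathbf 1_i\frac{\|U_i\|_F}{\|X_i\|}\le\sqrt{5M}\Big(\frac{1+6\kappa}{1+8\kappa}\Big)^i\le\sqrt{5M}\,e^{-\kappa i}
\end{equation}
At $i=i^s$ this is at most $\pi'$, which proves Lemma~\ref{lem:escape}.

\paragraph{The outer recursion.} The aggregated gradient has error at most $10\Delta\le\epsilon/4$. A gradient step therefore has $\|\nabla J(w)\|>\epsilon/2$, and decreases $J$ by at least:
\begin{equation}
\frac{\|\nabla J(w)\|^2-\|\widehat y-\nabla J(w)\|^2}{2\delta}\ge\frac{\epsilon^2}{16\delta}
\end{equation}
In a curvature step the random sign removes the linear term, and the expected decrease is at least $\gamma^3/(2\rho^2)-\gamma^3/(6\rho^2)$. So $J$ plus the total credit is a supermartingale. The expected credit of an attempt is at most $D$, and each attempt is abandoned with conditional probability at most $1/2$. With $\lceil\log_2(2/\pi)\rceil$ attempts, all are abandoned with probability at most $\pi/2$.

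An attempt contains at most $1+32\delta D/\epsilon^2$ gradient steps and $1+6\rho^2D/\gamma^3$ searches, each of $O(i^s)$ queries. Take $\pi'$ to be $\pi/2$ divided by the resulting bound on the total number of searches. An output always has $\|\nabla J\|\le\epsilon$, and by Lemma~\ref{lem:escape} it has $\lambda_{\min}<-\tau$ with probability at most $\pi/2$. This proves Theorem~\ref{th:upper}.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
The escape direction $v$ will be known to one honest group of agents, hidden among $N-1$ Byzantine imitations. With few queries, the server can only use the honest reply in mixtures in which it has weight about $N^{-1/2}$. Along a short mixture, a masking term in the cost swamps the contribution of $v$ to the gradient. Along a long mixture the mask must saturate, because heterogeneity is bounded. There the Byzantine replies take over. They carry a codeword, which the cost decodes from the query and uses to cancel the contribution of $v$.

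We count the output as a final query, so that $T\ge2$ after adjusting $C$. Set:
\begin{equation}
R\triangleq\frac{\sqrt N}{200T^3},\qquad\beta\triangleq\frac{4T}{\sqrt N},\qquad\theta\triangleq N^{-b},\qquad\text{so that}\quad R\beta=\frac1{50T^2}
\end{equation}
Here $b$ is a sufficiently large absolute constant. Since $N\ge CT^6$, we may assume that $R$ exceeds any given absolute constant. We write $O^*(Y)$ for a quantity of size at most $N^{C'}Y$, where the absolute constant $C'$ does not depend on $b$. Apart from the problem parameters, the notation of this appendix is local to it.

\subsection{The Cost}
Let $\Gamma=\mathbb Z_2^k$ with $T+2\le|\Gamma|\le2T+4$. We work in $\mathbb Rv\oplus(\mathbb R^m)^\Gamma$, where $v$ is a unit vector, and write $x_v=\ip vx$. Each element of $\Gamma$ acts by translating the index of the copies of $\mathbb R^m$, and as zero on $v$. Let $S_0,\ldots,S_T$ be the translations by $T+1$ distinct nonzero elements. They are symmetric, and $S_s^2=I-vv^{\T}$.

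In the copy indexed by $0$, fix orthogonal subspaces $E_1,\ldots,E_T$. Each is identified with the $p\times q$ matrices under the Frobenius norm, where $p\triangleq NT+3T^2$. Let $P_s$ project onto $E_s$, let $\Pi_s$ project onto its first column, and put $P_0=\Pi_0=0$ and $\Pi=\sum_s\Pi_s$. Define:
\begin{equation}
\mathcal E\triangleq\bigoplus_{s=1}^TE_s,\qquad
\mathcal W\triangleq\bigoplus_{s=0}^TS_s(\operatorname{range}\Pi)
\end{equation}
and let $\mathcal A$ be the span of $v$ and all translates of $\mathcal E$. The spaces $\mathbb Rv$, $\mathcal E$ and $\mathcal W$ are mutually orthogonal, and $\dim\mathcal W=(T+1)Tp$ does not depend on $q$.

Let $\mathcal N$ be a $(\theta^2/2)$-net of the ball of radius $2\theta$ in $\mathcal W$, with $|\mathcal N|\le(9/\theta)^{\dim\mathcal W}$. To each $a\in\mathcal N$ assign a unit codeword $c_a\in\mathbb R^q$ with first entry $1/\sqrt2$, such that $|\ip{c_a}{c_{a'}}|\le0.6$ for $a\ne a'$. Choosing the signs of the other entries at random, Hoeffding's inequality shows that $q=O(\log|\mathcal N|)$ suffices. Thus $\dim\mathcal A$ is polynomial in $N$. Below we take $m$ polynomial in $N$ as well, and this determines the constant $c$. If $M$ is larger than the resulting dimension, the costs ignore the extra coordinates.

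Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a nonzero $p\times q$ matrix $X$, define the decoder:
\begin{equation}
\mathbf a(X)\triangleq\sum_{a\in\mathcal N}\phi\Big(10-10\frac{\|Xc_a\|^2}{\|X\|^2}\Big)\,a
\end{equation}
Since $c_ac_a^{\T}+c_{a'}c_{a'}^{\T}\preceq1.6I$, at most one codeword has $\|Xc_a\|^2>0.8\|X\|^2$. So at most one term is active, and $\mathbf a=a$ near any $X$ with $\|Xc_a\|^2>0.9\|X\|^2$. With $\phi_s(x)\triangleq\phi(\|P_sx\|^2)$, define:
\begin{align}
Z(x)&\triangleq\frac{\ip{S_0x}{x}}{2TR^2}
+\frac1T\sum_{s=1}^T\phi_s(x)\Big(\phi(\|P_sS_sx\|^2)\ip{S_sP_sx}{x}+\frac{\ip{S_sx}{x}}{2R^2}\Big)\notag\\
&\qquad+Rx_v\sum_{s=1}^T(1-\phi_s(x))\ip{\mathbf a(P_sx)}{x}\label{eq:Z}\\
B(x)&\triangleq\tfrac12R^2\sqrt{R^2+\|x\|^2}\\
J^\circ(x)&\triangleq B(x)+\phi(\|x\|^2/R^2)\big(Z(x)-\tfrac12Rx_v^2\big)\\
\Psi(x)&\triangleq\phi(\|x\|^2/R^2)\big(Z(x)-\tfrac12Rx_v^2\,\phi(R^2x_v^2)\big)
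\end{align}
The first line of~\eqref{eq:Z} is the mask, and the second performs the cancellation.

On $\|x\|\le2R$, the function $Z$ and its derivatives up to order three are $O(1)$ in operator norm. Indeed, $\ip{S_sP_sx}{x}=\ip{P_sx}{P_sS_sx}$ is cut off in both arguments, the other quadratic forms carry the factor $R^{-2}$, and the second line is $O(TR^3\theta)$. Hence, for an absolute constant $C_0\ge1$:
\begin{equation}\label{eq:bounds}
\|\nabla\Psi\|\le C_0,\qquad\|\nabla^2J^\circ\|\le C_0R,\qquad\|\nabla^3J^\circ\|\le C_0,\qquad J^\circ(0)-\inf J^\circ\le C_0R^3
\end{equation}
Call $x$ \emph{silent} if $\|x\|\ge2R$ or $|x_v|<1/R$. Near a silent point, $J^\circ-\Psi=B$. Every silent point satisfies:
\begin{equation}\label{eq:silent}
v^{\T}\nabla^2J^\circ(x)v\le-R/2\qquad\text{or}\qquad\|\nabla J^\circ(x)\|\ge R^2/4
\end{equation}
The first holds if $\|x\|\le R$, because $Z$ is affine in $x_v$ and $\nabla^2B\preceq(R/2)I$. The second holds otherwise, because $\|\nabla B\|\ge R^2/3$ and $\|\nabla\Psi\|\le C_0$.

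\subsection{The Attack}
Form $N$ disjoint groups of $g\triangleq\lfloor f/N\rfloor$ agents. Draw $j^\star$ uniformly from $\{1,\ldots,N\}$, and independently a Haar orthogonal matrix $O$. All groups other than $j^\star$ are Byzantine, so $h=K-(N-1)g$. The honest costs are:
\begin{equation}\label{eq:costs}
J_k(w)=(J^\circ-\Psi)(Ow)+\frac hg\,\mathbf 1\{k\text{ is in group }j^\star\}\,\Psi(Ow)
\end{equation}
Then $J(w)=J^\circ(Ow)$, and the mean-square gradient disagreement is at most $(h/g)C_0^2\le2NC_0^2/\alpha$.

We first describe an \emph{ideal process}, which does not involve $j^\star$ or $O$. It maintains one public frame and $N$ private frames. A frame is an orthonormal list, initially empty. At the $t$-th query $w_t$, the following steps are taken, with all choices made by fixed measurable rules.
\begin{enumerate}
\item Append a vector to the public frame so that its span contains $w_t$. To each private frame, append an independent uniform unit vector $z_t$ orthogonal to it. Let $x_t$ be the point that has, in that private frame, the public coordinates of $w_t$.
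\item For each private frame, choose a unit vector $n_t$ orthogonal to it such that $\nabla\Psi(x_t)$ lies in the span of the frame and $n_t$. If the gradient already lies in the span of the frame, take $n_t\in\mathcal E$. Then choose $a_t\in\mathcal N$ such that $\lambda_t\triangleq a_1+\cdots+a_t$ satisfies:
\begin{equation}\label{eq:inv}
\|\lambda_t\|\le\theta,\qquad|\ip{v-\lambda_t}{n_r}|\le\theta^2\quad\text{for all }r\le t
\end{equation}
If there is no such choice, take any $a_t\in\mathcal N$. We put $\lambda_0=0$.
\item For each private frame, choose $N-1$ orthonormal vectors $y\in\mathbb R^p$. Each defines a unit \emph{marker} in $\mathcal E$, whose component in $E_s$ is $yc_{a_s}^{\T}/\sqrt t$ for $s\le t$ and zero for $s>t$. We require $y$ to be orthogonal to all earlier vectors $y$, and to the first columns of $P_sn_r$ for all $s$ and all $r\le t$. We also require the marker to be orthogonal to all $z_r$ and $n_r$ with $r\le t$. These are at most $(t-1)N+T^2+2T$ linear conditions, so the choice is possible.
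\item Extend private frame $j$ by a block of $N$ vectors, with $n_t$ in position $j$ and the markers in the other positions. Extend the public frame by a uniformly random block of $N$ vectors.
\item Group $j$ replies $\nabla B(w_t)+(h/g)\xi_j$, where the public coordinates of $\xi_j$ are those of $\nabla\Psi(x_t)$ in private frame $j$. Agents outside the groups reply $\nabla B(w_t)$.
\end{enumerate}

The attackers run this process with two changes, which make $O$ map the public frame onto private frame $j^\star$. In that private frame, $z_t$ is the image under $O$ of the new public vector. In step 4, the public block is the image under $O^{\T}$ of the new block of that private frame. Given the process so far, $O$ is a uniformly distributed isometry between the orthogonal complements of the two frames. Neither change therefore alters the law of the process, whatever the value of $j^\star$. In particular, $j^\star$ is independent of the process.

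The Byzantine groups send the replies of step 5. Whenever $Ow_t$ is silent, the honest replies from~\eqref{eq:costs} also equal those of step 5, since $B$ is invariant under rotations. It remains to show that, in the ideal process, all points $x_t$ of private frame $j^\star$ are silent with probability at least $3/4$.

\subsection{Two Events of High Probability}
From now on all vectors belong to private frame $j^\star$. Let $\mathcal Q_t\triangleq\operatorname{span}\{x_1,\ldots,x_t\}$. Decompose $u\in\mathcal Q_T$ orthogonally as $u=u^z+u^n+u^m$ along the vectors $z_r$, the vectors $n_r$, and the markers. Let $u^{n,s}$ and $u^{m,s}$ be the parts of $u^n$ and $u^m$ that come from blocks $r\ge s$.

\paragraph{The honest reply is diluted.} The public coordinates in block $r$ of the span of all queries form a subspace of $\mathbb R^N$ of dimension at most $T$. Let $\ell_{r,j}$ be the $j$-th diagonal entry of the projection onto it. Then $\sum_{r,j}\ell_{r,j}\le T^2$. Since $j^\star$ is independent of the process, $\sum_r\ell_{r,j^\star}\le8T^2/N$ with probability at least $7/8$. Any $\xi$ in the subspace has $\xi_j^2\le\ell_{r,j}\|\xi\|^2$, so on this event $\xi_{j^\star}^2\le\beta^2\sum_{j\ne j^\star}\xi_j^2$. That is:
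\begin{equation}\label{eq:dilute}
\|u^{n,s}\|\le\beta\|u^{m,s}\|\qquad\text{for all }u\in\mathcal Q_T,\ s\ge1
\end{equation}

\paragraph{New directions are generic.} With probability at least $7/8$:
\begin{gather}
\|P_{\mathcal A}\zeta\|\le\theta^3\|\zeta\|\qquad\text{for all }\zeta\in\operatorname{span}\{z_1,\ldots,z_T\}\label{eq:small}\\
\text{the vectors }P_{\mathcal A^\perp}z_t,\ P_{\mathcal A^\perp}S_sz_t\ \ (1\le t\le T,\ 0\le s\le T)\text{ have Gram matrix}\succeq I/4\label{eq:gram}
\end{gather}
To see this, note that $z_t$ is conditionally uniform on the sphere of a subspace of codimension at most $T(N+1)$ and of dimension $d\ge m$. Hence $\E\|P_{\mathcal A}z_t\|^2\le\dim\mathcal A/m$, and $\E\ip{z_t}{Sz_r}^2\le1/m$ for $r<t$ and any translation $S$. A translation $S$ by a nonzero element has trace zero, so its compression $S'$ to that subspace has $|\tr S'|\le T(N+1)$. Therefore:
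\begin{equation}
\E\ip{z_t}{Sz_t}^2=\E\,\frac{(\tr S')^2+2\tr S'^2}{d(d+2)}=O^*(1/m)
\end{equation}
Markov's inequality and a union bound give~\eqref{eq:small} and~\eqref{eq:gram} when $m$ is a sufficiently large power of $N$.

\subsection{All Queries Are Silent}
Assume~\eqref{eq:dilute}--\eqref{eq:gram}. The rest of the argument is deterministic. Let $\mathcal U_t$ be the space of tuples $\mathbf u=(u_0,\ldots,u_T)$ of vectors in $\mathcal Q_t$ with $u_s=u_0$ for $s\ge t$. On it, define the linear maps:
\begin{align}
\sigma(\mathbf u)&\triangleq\ip{v-\lambda_{t-1}}{u_0}+\sum_{s=1}^{t-1}\ip{a_s}{u_s}\\
L(\mathbf u)&\triangleq\frac1T\sum_{s=0}^TS_s(R^{-2}I+P_s)u_s+R\sum_{s=1}^{t-1}\ip{v}{u_0-u_s}a_s-R\,\sigma(\mathbf u)\,v\label{eq:L}
\end{align}
On $\mathcal U_{t-1}\subseteq\mathcal U_t$ these agree with the maps defined at $t-1$. So the following spaces increase with $t$:
\begin{equation}
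\mathcal K_t\triangleq\operatorname{span}\{z_1,\ldots,z_t\}+\mathcal E+L(\mathcal U_t)
\end{equation}
We prove by induction that $x_t$ is silent, that $n_t\in\mathcal K_t$, and that~\eqref{eq:inv} holds. Suppose this is true at all times before $t$.

\paragraph{Step 1: the query is silent.} Markers are orthogonal to $v$ and to $\mathcal W$. For $r<s<t$, applying~\eqref{eq:inv} at $s-1$ and at $s$ gives $|\ip{a_s}{n_r}|\le2\theta^2$. Together with $\|a_s\|\le2\theta$,~\eqref{eq:dilute} and~\eqref{eq:small}, this shows that for $u\in\mathcal Q_t$ and $1\le s<t$:
\begin{align}
|\ip{v-\lambda_{t-1}}{u}|&\le2\theta^3\|u\|+\beta\theta^2\sqrt T\,\|u^m\|\label{eq:s1}\\
|\ip{a_s}{u}|&\le2\theta^3\|u\|+2\beta\theta^2\sqrt T\,\|u^m\|+2\beta\theta\,\|u^{m,s}\|\label{eq:s2}
\end{align}
In particular, $|\ip vu|\le2\theta\|u\|$ on $\mathcal Q_t$. If $\|x_t\|<2R$, then $|\ip v{x_t}|\le4R\theta<1/R$. So $x_t$ is silent.

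\paragraph{Step 2: the reply lies in $\mathcal K_t$.} The frame built before $n_t$ lies in $\mathcal K_t$, and hence so does $x_t$. It suffices to show that $\nabla\Psi(x_t)\in\mathcal K_t$. This gradient vanishes if $\|x_t\|\ge2R$. Otherwise:
\begin{equation}
\|P_{\mathcal A}(x_t-x_t^m)\|\le2R(\beta+\theta^3)\le1/20
\end{equation}
Thus $\|P_sS_sx_t\|\le1/20$, and the cutoff $\phi(\|P_sS_sx\|^2)$ equals one near $x_t$. Moreover, $P_sx_t$ is within $1/20$ of a matrix $yc_{a_s}^{\T}$ if $s<t$, and within $1/20$ of zero if $s\ge t$. There are two cases for each $s$. If $\|P_sx_t\|<1$, then $\phi_s=1$ near $x_t$. Otherwise $s<t$ and the decoder equals $a_s$ near $P_sx_t$.

Now differentiate~\eqref{eq:Z}, with $u_0=x_t$ and $u_s=\phi_s(x_t)x_t$. This tuple lies in $\mathcal U_t$. The terms involving $\nabla\phi_s$ or $P_sS_sx_t$ lie in $\mathcal E$, and we find:
\begin{equation}
\nabla\big(Z-\tfrac12Rx_v^2\big)(x_t)\in L(\mathbf u)+\mathcal E
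\end{equation}
The radial cutoff in $\Psi$ rescales this vector and adds a multiple of $x_t$. Hence $n_t\in\mathcal K_t$.

\paragraph{Step 3: the mask does not cancel.} Take any $x=\zeta+e+L(\mathbf u)\in\mathcal K_t$, with $\zeta$ in the span of the $z_r$ and $e\in\mathcal E$. Put:
\begin{equation}
\Lambda\triangleq\|\zeta\|+\sum_{s=0}^T\|u_s\|,\qquad
\Theta\triangleq R^{-2}\sum_{s=0}^T\|u_s^m\|+\sum_{s=1}^T\|u_s^{m,s}\|
\end{equation}
We bound both quantities in terms of $x$. First, for $u\in\mathcal Q_t$ and $s\ge1$:
\begin{equation}\label{eq:read}
\|\Pi u\|\ge\tfrac12\|u^m\|-\theta^3\|u\|,\qquad
\|\Pi_su\|\ge\frac{\|u^{m,s}\|}{2\sqrt T}-\theta^3\|u\|
\end{equation}
The first bound follows from $\|\Pi u^m\|=\|u^m\|/\sqrt2$,~\eqref{eq:dilute} and~\eqref{eq:small}. For the second, the vector $\Pi_su^m=\Pi_su^{m,s}$ has norm at least $\|u^{m,s}\|/\sqrt{2T}$. By the choice of the markers, it is orthogonal to $n_r$ for $r<s$. So $u^n$ contributes at most $\beta\|u^{m,s}\|$ along its direction, and $u^z$ contributes at most $\theta^3\|u\|$.

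Next, apply $\Pi S_s$ to $x$. This map annihilates $v$, $\mathcal E$, and $S_r\mathcal E$ for $r\ne s$. By Step 1, the second sum in~\eqref{eq:L} is $O^*(\theta^2\Lambda)$. Using~\eqref{eq:small}:
\begin{equation}
T\,\Pi S_sx=(R^{-2}\Pi+\Pi_s)u_s+R^{-2}\sum_{r\ne s}\Pi S_sS_ru_r^n+O^*(\theta^2\Lambda)
\end{equation}
The first term has norm at least $\frac12(R^{-2}\|\Pi u_s\|+\|\Pi_su_s\|)$, and the second at most $\beta R^{-2}\sum_{r\ne s}\|u_r^m\|$. Sum over $s$, and use~\eqref{eq:read}, $T\beta\le1/8$ and $\sum_s\|\Pi S_sx\|^2=\|P_{\mathcal W}x\|^2$:
\begin{equation}\label{eq:Theta}
\frac{\Theta}{8\sqrt T}\le T\sqrt{T+1}\,\|P_{\mathcal W}x\|+O^*(\theta^2\Lambda),
\qquad\text{so}\qquad
\Theta\le12T^2\|P_{\mathcal W}x\|+O^*(\theta^2\Lambda)
\end{equation}
Finally, project onto $\mathcal A^\perp$:
\begin{equation}
P_{\mathcal A^\perp}x=P_{\mathcal A^\perp}\Big(\zeta+\frac1{TR^2}\sum_{s=0}^TS_s(u_s^z+u_s^n)\Big)
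\end{equation}
By~\eqref{eq:gram} and~\eqref{eq:dilute}, $\Lambda=O^*(\|x\|+\Theta)$. Substituting~\eqref{eq:Theta} and absorbing the term $O^*(\theta^2\Lambda)$, which is possible for large $b$, gives:
\begin{equation}\label{eq:Lambda}
\Lambda=O^*(\|x\|)
\end{equation}

\paragraph{Step 4: the overlap with $v$ can be encoded.} For the same $x$, we have $\ip vx=\ip v\zeta-R\sigma(\mathbf u)$. Hence:
\begin{equation}\label{eq:final}
|\ip vx|\stackrel{(a)}{\le}2R\beta\theta\,\Theta+O^*(\theta^3\Lambda)
\stackrel{(b)}{\le}\frac\theta2\|P_{\mathcal W}x\|+O^*(\theta^3\|x\|)
\stackrel{(c)}{\le}\frac\theta2\|P_{\mathcal W}x\|+\frac{\theta^2}2\|x\|
\end{equation}
where $(a)$ uses~\eqref{eq:small},~\eqref{eq:s1},~\eqref{eq:s2} and $\theta\sqrt T\le R^{-2}$, $(b)$ uses~\eqref{eq:Theta},~\eqref{eq:Lambda} and $24R\beta T^2<1/2$, and $(c)$ holds for large $b$.

Apply the Hahn--Banach theorem to the functional $(P_{\mathcal W}x,x)\mapsto\ip vx$, defined for $x\in\mathcal K_t$, with the norm on the right of~\eqref{eq:final}. It gives $\lambda\in\mathcal W$ with $\|\lambda\|\le\theta/2$ and $|\ip{v-\lambda}{x}|\le\theta^2\|x\|/2$ on $\mathcal K_t$. A point $a_t\in\mathcal N$ within $\theta^2/2$ of $\lambda-\lambda_{t-1}$ then satisfies~\eqref{eq:inv}, because $n_1,\ldots,n_t\in\mathcal K_t$. This closes the induction.

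\subsection{Rescaling}
With probability at least $3/4$, the actual replies coincide with the ideal ones throughout and the output satisfies~\eqref{eq:silent}. Replace each cost by $(\rho\ell^3/C_0)J_k(w/\ell)$ with $\ell\triangleq4C_0\tau/(\rho R)$, and rescale the attack in the same way. By~\eqref{eq:silent}, the output then has $\lambda_{\min}(\nabla^2J)\le-2\tau$ or $\|\nabla J\|\ge4\tau^2/\rho$.

By~\eqref{eq:bounds}, the Hessian of $J$ is $\rho$-Lipschitz and has norm at most $4C_0\tau$, and the initial gap is at most $64C_0^3\tau^3/\rho^2$. The root-mean-square disagreement, multiplied by $\sqrt\alpha$, is at most:
\begin{equation}
\sqrt{2N}\,\rho\ell^2=O\Big(\frac{T^6\tau^2}{\rho\sqrt N}\Big)
\end{equation}
For $C$ large, condition~\eqref{eq:lower} makes these three quantities at most $\delta$, $D$ and $\Delta$. Hence Assumption~\ref{as:main} holds for every $(O,j^\star)$. Averaging over $(O,j^\star)$ gives one fixed instance on which the server fails with probability at least $3/4$. \qed

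\end{document}
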